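\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}

\title{A Sharp Threshold for the Intermediate Rate of\\ Forward Looking Best-Response Multiplicative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FLBR-MWU method of Fasoulakis, Markakis, Pantazis and Varsos is an extra gradient algorithm for zero-sum games that combines a small update rate $\eta$ with a large intermediate rate $\xi$. We determine how large $\xi$ has to be. Consider $n\times n$ games with payoffs in $[0,1]$, the uniform starting profile, and a target duality gap $\varepsilon$. For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for large $n$ and $n^{-c}\le\varepsilon\le c$. If $\xi\ge(4+\delta)\ln n/\varepsilon^2$ and $\eta\le c\varepsilon$, then in every game the target is met within $4\ln n/(\eta\varepsilon)$ iterations. If $\xi\le(4-\delta)\ln n/\varepsilon^2$, then in some game with a unique equilibrium none of the first $2^{n^c}$ iterates meets it, whatever update rates in $(0,1]$ are used. With a smaller constant in place of $4$, the lower bound extends to adaptively chosen intermediate rates. Consequently, in the same range of $\varepsilon$, the best fixed rates that obey the condition $\eta\xi<1$ of the original convergence theorem need $\Theta(\ln^2 n/\varepsilon^3)$ iterations in the worst case.
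\end{abstract}

\section{Introduction}

This paper studies how quickly the iterates of a learning algorithm can approach equilibrium in a zero-sum game. The Multiplicative Weights Update method (MWU) solves such games on average, but its iterates may move away from the equilibrium \cite{BP18}. Optimistic and extra gradient corrections restore the convergence of the iterates \cite{DP19,M19,WLZL21}. For the optimistic method (OMWU), however, the speed can be arbitrarily poor, depending on the payoff matrix \cite{Cai24}.

Fasoulakis, Markakis, Pantazis and Varsos \cite{FMPV22} proposed a stronger correction, the Forward Looking Best-Response MWU method (FLBR-MWU). Its intermediate step uses a rate $\xi$ far above the update rate $\eta$, so that each player learns against an approximate best response of the opponent. Their analysis has two phases. In the first, for any $\rho>1$ and for sufficiently large $\xi$, the Kullback-Leibler (KL) divergence from the equilibrium drops by $\Omega(\eta^{1+1/\rho})$ per iteration until an $O(\eta^{1/\rho})$-Nash equilibrium appears. In the second, the dynamics contract near the equilibrium, provided that $\eta\xi<1$.

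The two phases pull $\xi$ in opposite directions. A recent quantitative analysis \cite{FMRS26} points out, in its Remark 3.8, that its guarantees for the two phases cannot be obtained with a single value of $\xi$. This leaves two questions: (i) how large must $\xi$ really be for a given accuracy, and (ii) what does the condition $\eta\xi<1$ cost? We answer both for large games.

\subsection{Our Contribution}

All results concern $n\times n$ games with payoffs in $[0,1]$ and the uniform starting profile. Accuracy is measured by the duality gap.

\begin{itemize}
\item In Section \ref{sec:theory} we prove that there is a sharp threshold at $\xi=4\ln n/\varepsilon^2$ (Theorem \ref{thm:main}). It holds for large $n$ and $n^{-c}\le\varepsilon\le c$, where $c$ depends on the relative distance from the threshold. Above the threshold, a suitable $\eta$ gives an iterate with gap at most $\varepsilon$ within $O(\ln n/\varepsilon^2)$ iterations. Below it, there is a game in which \emph{every} one of the first $2^{n^c}$ iterates has a larger gap, for all update rates in $(0,1]$.

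\item Adaptive rates, a direction suggested in \cite{FMPV22}, can lower the threshold by at most a constant factor. For every cap $\Xi$ between a large multiple of $\ln n$ and $n^{1/40}$, a single game keeps the gap at $\Omega(\sqrt{\ln n/\Xi})$ for $2^{n^{1/40}}$ iterations, under all sequences $\eta_t\le1$ and $\xi_t\le\Xi$ (Theorem \ref{thm:adaptive}). In particular, MWU and entropic Mirror-Prox with arbitrary steps in $(0,1]$ can keep a constant gap for that long.

\item In Section \ref{sec:cons} we show that fixed rates with $\eta\xi<1$ need $\Theta(\ln^2n/\varepsilon^3)$ iterations, for $\varepsilon$ in the range above. We also show that under $\eta\xi<1$ the first-phase guarantee of \cite{FMPV22} cannot hold uniformly over games for any $\rho\le2$. So the conflict noticed in \cite{FMRS26} is a property of the dynamics.
\end{itemize}

The lower bounds are asymptotic, and we have not tried to keep their constants small. They concern the iterates of the method, rather than averages or intermediate points. The hard games contain exponentially small payoff differences, so the bounds are compatible with the good performance on random games reported in \cite{FMPV22}.

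\subsection{An Illustrative Example}\label{sec:example}

The following informal calculation explains the constant $4$. Take a symmetric game, with payoffs shifted to $[-\frac12,\frac12]$, that has a \emph{crowd} of about $n$ identical strategies, one \emph{guide} and one \emph{witness}. Against the crowd, the guide earns $g$ and the witness earns $\theta$. Against the guide, the witness earns $-\frac12$. While the iterate stays on the crowd, the witness certifies a gap of $2\theta$.

Suppose that the intermediate step has selected the guide up to time $s=\eta t$. The log-weight of the witness then trails that of the guide by $s/2$. So the intermediate step keeps selecting the guide as long as $\xi(\theta-g)<s/2$. We can therefore afford to let $g$ decline, just above the line $\theta-s/(2\xi)$, which we will arrange by splitting the crowd into levels. By the time $g$ reaches zero, the guide has gained
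\[
\int_0^{2\theta\xi}\Big(\theta-\frac{s}{2\xi}\Big)\,ds=\theta^2\xi
\]
in log-weight over the crowd. The crowd started with a lead of $\ln n$. Hence it keeps the mass precisely when $\xi<4\ln n/(2\theta)^2$.

A single witness eventually recovers. To prolong the effect, we pass the mass along a chain of ever slower strategies. Each link has its own witness, whose weight was driven down during the earlier links.

\subsection{Related Work}

The works closest to ours are \cite{FMPV22} and its sequel by Fasoulakis, Markakis, Roussakis and Santorinaios \cite{FMRS26}. The sequel proves a game-dependent geometric rate. It also shows that $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations suffice for accuracy $\varepsilon$ when $\xi$ is of that same order, with constants depending on $n$. Our upper bound (Theorem \ref{thm:upper}) follows their Lemma 3.1, Claim 1 and Corollary 3.2, whose inequalities already give the right order of magnitude. We obtain the optimal constant by estimating the weights of the two players jointly. Our main contribution is the matching lower bound, and neither paper has a lower bound on $\xi$ or on the number of iterations.

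Lower bounds are known for OMWU. Cai et al.\ \cite{Cai24} ruled out a uniform last-iterate rate by exploiting that a strategy with large past losses stays unused long after it becomes profitable. Our witnesses rely on this mechanism. The best iterate of OMWU does converge at a polynomial rate in $2\times2$ games with an interior equilibrium \cite{Cai25,LBPVW26}. Zou \cite{Zou26} showed that in $n\times n$ games, with a small fixed step, its gap can remain $\Omega(1/n)$ for a number of iterations doubly exponential in $n$. That construction already uses suppressed ``observer'' actions on successive time scales, and it is the nearest precedent for our witnesses. It gives a longer horizon than ours, but for a different algorithm and a much smaller gap. A gap of order $\sqrt{\ln n/\xi}$ calls for different devices: a chain that carries almost all of the mass, and an opening that misleads a strong intermediate step. Outside zero-sum games, exponential lower bounds for regularized learning were proved in \cite{APPS26} for potential games.

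\section{Basic Definitions}

\subsection{Zero-sum Games and the Duality Gap}

A game is a matrix $R\in[0,1]^{n\times n}$ with $n\ge2$. The row player maximizes $x^TRy$ and the column player minimizes it. Throughout, $L=\ln n$.

\begin{definition}
The duality gap of a profile $(x,y)$ is $\Gap(x,y)=\max_i(Ry)_i-\min_j(R^Tx)_j$.
\end{definition}

The gap is the sum of the two players' best gains from deviating. A profile with gap at most $\varepsilon$ is thus an $\varepsilon$-Nash equilibrium, and an $\varepsilon$-Nash equilibrium has gap at most $2\varepsilon$.

We call the game \emph{symmetric} if $R_{ij}=\frac12+A_{ij}$ with $A^T=-A$. Then $\Gap(x,x)=2\max_i(Ax)_i$, and the word payoff will refer to $A$. For a vector $x$ and a set $I$ we write $x(I)=\sum_{i\in I}x_i$. The constants in $O(\cdot)$ are absolute within proofs, and $\asymp$ denotes equality up to absolute constant factors.

\subsection{The FLBR-MWU Dynamics}

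Starting from uniform $x^0$ and $y^0$, iteration $t\ge0$ computes
\begin{align*}
\hat x^t_i&\propto x^t_i\,e^{\xi_t(Ry^t)_i}, & \hat y^t_j&\propto y^t_j\,e^{-\xi_t(R^Tx^t)_j},\\
x^{t+1}_i&\propto x^t_i\,e^{\eta_t(R\hat y^t)_i}, & y^{t+1}_j&\propto y^t_j\,e^{-\eta_t(R^T\hat x^t)_j}.
\end{align*}
We always assume $\eta_t\in(0,1]$ and $\xi_t\ge0$. The method of \cite{FMPV22} has fixed rates $\eta$ and $\xi$. The choice $\xi_t=0$ gives MWU, and $\xi_t=\eta_t$ gives entropic Mirror-Prox \cite{Nem04,M19}. A lower bound that holds in one game for all sequences of rates also covers every adaptive rule for choosing them.

Let $s_t=\sum_{r<t}\eta_r$. Comparison with an integral gives, for $0<q\le1$ and $s\ge0$,
\begin{equation}\label{eq:sum}
\sum_{r:\,s_r\ge s}\eta_re^{-qs_r}\le\frac2q\,e^{-qs}.
\end{equation}

In a symmetric game, $y^t=x^t$ and $\hat y^t=\hat x^t$ for all $t$. We describe such games by \emph{types}, where type $i$ consists of $N_i$ identical pure strategies and $x_i$ denotes their total mass. Put $X^t=\sum_{r<t}\eta_r\hat x^r$, a vector of total mass $s_t$. Then $x^t$ and $\hat x^t$ are the normalizations of the weights
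\[
w^t_i=N_i\,e^{(AX^t)_i},\qquad \hat w^t_i=w^t_i\,e^{\xi_t(Ax^t)_i}.
\]
Since $(x^t)^TAx^t=0$, Jensen's inequality gives $\sum_ix^t_ie^{\xi_t(Ax^t)_i}\ge1$. Therefore
\begin{equation}\label{eq:jensen}
\hat x^t_i\le x^t_i\,e^{\xi_t(Ax^t)_i}.
\end{equation}

\section{The Threshold for the Intermediate Rate}\label{sec:theory}

\subsection{Definition of the Hard Games}\label{sec:games}

The games depend on an exponent $\beta\in(0,\frac14]$, a bound $\Xi$ on the intermediate rates, and a target payoff $\theta$. We assume that $n$ is large in terms of $\beta$ and that
\begin{equation}\label{eq:standing}
\theta\Xi\ge2L,\qquad\theta\le10^{-5},\qquad\Xi\le n^{\beta/10}.
\end{equation}
In particular $\Xi\ge10^5$. We use the constants $\gamma=10^{-5}$ and $Q=2\cdot10^4$, and two large absolute constants $J$ and $K$, which are fixed in this order in the proof of Lemma \ref{lem:chain}. Let
\[
N=\lceil n^\beta\rceil,\quad k=\lceil n^{\beta/10}\rceil,\quad\sigma_j=20^jK\Xi,\quad\ell_j=\ln(J+j),\quad\lambda_j=\ell_j/\sigma_j.
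\]
There are three groups of types. Payoffs that are not listed follow from $A^T=-A$.

\paragraph{The chain.} It has types $D_0,\dots,D_k$. Type $D_0$ has $N$ copies, type $D_i$ has $\lceil N(J+i)^{-4}\rceil$ copies for $0<i<k$, and $D_k$ has one copy. We set $A(D_i,D_j)=\lambda_i$ for $i>j$. The symbol $D$ stands for the whole chain, so that $x_D$, $X_D$, $w_D$ and $\hat w_D$ are sums over the chain. By convention $N_D=N$.

\paragraph{The opening.} This is the only part in which our two lower bounds differ. An opening consists of:
\begin{itemize}
\item a set $\cE$ of early types, with multiplicities that bring the total number of strategies to $n$;
\item an antisymmetric matrix $\bar A$ on $\cE\cup\{D\}$, with entries in $(-\frac12,\frac12)$ and $\bar A(D,a)>0$ for all $a\in\cE$;
\item a subset $\Gamma\subseteq\cE$ and a number $\theta'\in(\theta,2\theta]$.
\end{itemize}
We set $A(a,a')=\bar A(a,a')$ and $A(D_i,a)=\bar A(D,a)$ for $a,a'\in\cE$.

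\paragraph{The witnesses.} The set $\cW$ has types $W_1,\dots,W_{k-1}$, with one copy each and payoff $0$ against one another. For $a\in\cE$ we set
\[
A(W_j,D_i)=\begin{cases}2\theta,&i\in\{j-1,j\},\\-Q\theta,&\text{otherwise,}\end{cases}
\qquad
A(W_j,a)=\begin{cases}-(\frac12-\theta),&j=1,\ a\in\Gamma,\\ \theta',&j=1,\ a\notin\Gamma,\\-Q\theta,&j\ge2.\end{cases}
\]

All entries of $R$ lie in $(0,1)$. The strategy $D_k$ has a positive payoff against every other strategy. An optimal strategy $x$ satisfies $(Ax)_{D_k}\le0$, so it must be $D_k$ itself. Hence the game has a unique Nash equilibrium.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $n^{-c}\le\varepsilon\le c$, and a fixed intermediate rate $\xi$.
\begin{enumerate}
\item[(a)] If $\xi\ge(4+\delta)\ln n/\varepsilon^2$ and the update rate is a fixed $\eta\le c\varepsilon$, then in every $n\times n$ game $\Gap(x^t,y^t)\le\varepsilon$ for some $t\le4\ln n/(\eta\varepsilon)$.
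\item[(b)] If $\xi\le(4-\delta)\ln n/\varepsilon^2$, then there is a symmetric $n\times n$ game with a unique Nash equilibrium in which $\Gap(x^t,y^t)>\varepsilon$ for all $t\le2^{n^c}$ and all sequences $\eta_t\in(0,1]$.
\end{enumerate}
\end{theorem}

We derive this from three statements. Theorem \ref{thm:upper} is an upper bound for all games. Theorem \ref{thm:sharp} matches its leading constant. Theorem \ref{thm:adaptive} loses a constant factor, but it covers small and varying intermediate rates.

\begin{theorem}\label{thm:upper}
In every game, with fixed rates $\eta\in(0,1]$ and $\xi>0$, and for every $T\ge1$,
\[
\frac1T\sum_{t<T}\Gap(x^t,y^t)\le\frac{2L}{\eta T}+\Big(1+\frac\eta4\Big)\frac{\eta(T-1)}{2\xi}+\frac{2L}\xi+\frac\eta4.
\]
For $T=\lceil2\sqrt{\xi L}/\eta\rceil$ the right side is at most $(2+\eta/4)\sqrt{L/\xi}+2L/\xi+\eta/4$.
\end{theorem}

\begin{proof}
Let $a^t=\eta\sum_{r<t}R\hat y^r$ and $b^t=\eta\sum_{r<t}R^T\hat x^r$, and put
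\[
\Phi_t=\ln\sum\nolimits_ie^{a^t_i}+\ln\sum\nolimits_je^{-b^t_j},\qquad g_t=(\hat x^t)^TRy^t-(x^t)^TR\hat y^t.
\]
We have $\Phi_0=2L$, and $\Phi_t\ge(x^*)^Ta^t-(y^*)^Tb^t\ge0$ for any equilibrium $(x^*,y^*)$. Also $g_t\ge0$, because exponential reweighting does not lower a player's expected payoff. Hoeffding's lemma, applied to each player, gives
\begin{equation}\label{eq:phi}
\Phi_{t+1}-\Phi_t\le-\eta g_t+\eta^2/4.
\end{equation}
Hence, for all $i$ and $j$,
\[
-\ln x^t_i-\ln y^t_j=\Phi_t-a^t_i+b^t_j\le2L+(1+\eta/4)\eta t.
\]
By the definition of $\hat x^t$, for every $i$,
\[
\xi(\hat x^t)^TRy^t=D_{KL}(\hat x^t\|x^t)+\ln\sum\nolimits_hx^t_he^{\xi(Ry^t)_h}\ge\xi(Ry^t)_i+\ln x^t_i.
\]
Likewise $-\xi(x^t)^TR\hat y^t\ge-\xi(R^Tx^t)_j+\ln y^t_j$ for every $j$. Taking $i$ and $j$ to be best responses, we get
\[
\Gap(x^t,y^t)\le g_t+\frac{2L+(1+\eta/4)\eta t}{\xi}.
\]
Now average over $t<T$, and use $\sum_{t<T}g_t\le2L/\eta+\eta T/4$, which follows from \eqref{eq:phi}.
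\end{proof}

\begin{theorem}\label{thm:sharp}
For every $\delta\in(0,\frac12)$ there is $b>0$ such that the following holds for all $n$ large in terms of $\delta$. If the intermediate rate is fixed and $b\ln n\le\xi\le n^{\delta/20}$, then there is a symmetric $n\times n$ game with a unique Nash equilibrium in which, for all sequences $\eta_t\in(0,1]$,
\[
\Gap(x^t,y^t)\ge2(1-\delta)\sqrt{\ln n/\xi}\qquad\text{for all }t\le2^{n^{\delta/20}}.
\]
\end{theorem}

\begin{theorem}\label{thm:adaptive}
There are absolute constants $b_1>0$ and $c_1\in(0,1)$ such that the following holds for all large $n$. If $b_1\ln n\le\Xi\le n^{1/40}$, then there is a symmetric $n\times n$ game with a unique Nash equilibrium in which, for all sequences $\eta_t\in(0,1]$ and $\xi_t\in[0,\Xi]$,
\[
\Gap(x^t,y^t)\ge c_1\sqrt{\ln n/\Xi}\qquad\text{for all }t\le2^{n^{1/40}}.
\]
\end{theorem}

The two proofs share two lemmas. Fix a game of Section \ref{sec:games} and any rates with $\xi_t\le\Xi$. Call iteration $t$ \emph{quiet} if
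\[
\max\{x^t(\cW),\hat x^t(\cW)\}\le\omega_t:=\Xi^{-2}e^{-\theta s_t/2}.
\]
Call it \emph{regular} if $t\le2^k$ and all earlier iterations are quiet. Iterations that precede a regular one are regular too. For regular $t$ we have
\begin{equation}\label{eq:regular}
X^t(\cW)\le\sum_{r<t}\eta_r\omega_r\le\frac1\Xi,\qquad x^t(\cW)\le3\Xi^{-2}.
\end{equation}
The first bound follows from \eqref{eq:sum} and \eqref{eq:standing}. The second holds because $x^0(\cW)\le k/n\le\Xi^{-2}$ and one update multiplies a mass by at most $e$.

Let $p^t$ be $x^t$ conditioned on the chain, viewed as a distribution on $\{0,\dots,k\}$. Write $P^t_i=X^t_{D_i}$ and $\tau_t=X^t_D$, and let $P^t_{<h}$ and $P^t_{>h}$ denote partial sums. Iteration $t$ is in \emph{stage} $0$ if $\tau_t<\sigma_1$, and in stage $j\ge1$ if $\sigma_j\le\tau_t<\sigma_{j+1}$. No stage is skipped, since $\tau_t$ grows by at most $1$ per iteration. For $t\le2^k$ we have $\tau_t\le s_t\le t<\sigma_k$, so the stage is at most $k-1$. Finally, let $\bar x^t$ and $\bar X^t$ be the vectors of masses of $x^t$ and $X^t$ on $\cE\cup\{D\}$.

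The first lemma says that the mass of the chain advances by one link per stage, and that the early types see the chain as a single strategy. Its proof is in Appendix \ref{app:chain}.

\begin{lemma}\label{lem:chain}
Let $t$ be a regular iteration in stage $j$. Then:
\begin{enumerate}
\item[(i)] $p^t$ has mass at most $\gamma$ outside $\{j-1,j\}$, and $\sum_i\lambda_ip^t_i\le40\lambda_j$;
\item[(ii)] $P^t_{>j}\le\tau_t/10$, and $P^t_{<h}\le6\sigma_h$ for all $1\le h\le k$;
\item[(iii)] $w^t_D\ge N/2$, and for all $a\in\cE\cup\{D\}$,
\[
w^t_a\asymp N_a\exp\big((\bar A\bar X^t)_a\big),\qquad\hat w^t_a\asymp N_a\exp\big((\bar A(\bar X^t+\xi_t\bar x^t))_a\big).
\]
\end{enumerate}
\end{lemma}

Both of our openings have the form $\bar A(a,a')=u_{a'}-u_a+H(a,a')$, with \emph{costs} $u_a\in[0,1]$ and an antisymmetric matrix $H$. By \eqref{eq:regular}, the vectors $\bar X^t$ and $\xi_t\bar x^t$ have total masses $s_t-O(1/\Xi)$ and $\xi_t-O(1/\Xi)$. So part (iii) becomes
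\begin{equation}\label{eq:costs}
\begin{split}
w^t_a&\asymp z_t\,N_a\exp\big(-u_as_t+(H\bar X^t)_a\big),\\
\hat w^t_a&\asymp\hat z_t\,N_a\exp\big(-u_a(s_t+\xi_t)+(H(\bar X^t+\xi_t\bar x^t))_a\big),
\end{split}
\end{equation}
where $z_t$ and $\hat z_t$ do not depend on $a$.

The second lemma reduces the lower bounds to three properties of the opening. Put $S=250\,\theta\sigma_2=10^5K\theta\Xi$.

\begin{lemma}\label{lem:witness}
Suppose that every regular iteration $t$ satisfies the following.
\begin{enumerate}
\item[(E1)] If $s_t\le S$, then $X^t(\Gamma)\ge s_t/2$ and $\hat x^t_{W_1}\le(4/N)e^{-\theta s_t}$.
\item[(E2)] If $s_t\ge4\Xi$, then $x^t(\cE)$ and $\hat x^t(\cE)$ are at most $n^{-1}e^{-s_t/\Xi}$.
\item[(E3)] If $t$ is in stage $0$ or $1$, then $\max_i(Ax^t)_i\ge\theta$.
\end{enumerate}
Then every iteration $t\le2^k$ is quiet and has $\Gap(x^t,y^t)\ge2\theta$.
\end{lemma}

\begin{proof}
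Let $t$ be regular, and write $s=s_t$ and $s'=s-X^t(\cW)\ge s-1$. We show that every witness has mass at most $(4/N)e^{-\theta s/2}$ in both $x^t$ and $\hat x^t$. Since $4k/N\le\Xi^{-2}$, this makes $t$ quiet, and induction gives the first claim. The total weight is at least $N/2$, so
\begin{equation}\label{eq:deep}
(AX^t)_{W_j}\le-\theta s'\quad\text{implies}\quad x^t_{W_j}\le(4/N)e^{-\theta s}.
\end{equation}

\emph{The witnesses $W_j$ with $j\ge2$.} Let $F=P^t_{j-1}+P^t_j$ and $U=s'-F$. If the stage of $t$ is at most $j-2$, then $F\le s'/10$ by Lemma \ref{lem:chain}(ii). Otherwise, the same lemma at the last iteration of stage $j-2$ gives $U\ge0.9(\sigma_{j-1}-1)\ge\sigma_{j-1}/2$, while at iteration $t$ it gives $F\le6\sigma_{j+1}=2400\sigma_{j-1}$. In both cases $F\le4800\,U$. Therefore
\[
(AX^t)_{W_j}=2\theta F-Q\theta U\le-\theta(F+U)=-\theta s',
\]
and \eqref{eq:deep} applies. In stage $0$ we have $(Ax^t)_{W_j}\le0$, by Lemma \ref{lem:chain}(i) and \eqref{eq:regular}. In later stages $s\ge4\Xi$, so $\xi_t(Ax^t)_{W_j}\le2\theta\Xi\le\theta s/2$. In both cases \eqref{eq:jensen} gives the required bound on $\hat x^t_{W_j}$.

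\emph{The witness $W_1$.} If $s\le S$, then (E1) bounds $\hat x^t_{W_1}$. It also gives $(AX^t)_{W_1}\le2\theta s-(\frac12-\theta)s/2\le-\theta s$, so \eqref{eq:deep} applies.

Now let $s>S$. Applying (E1) to the last $r$ with $s_r\le S$, we get $X^t(\Gamma)\ge(S-1)/2\ge100\,\theta\sigma_2$. By (E2) and \eqref{eq:sum},
\begin{equation}\label{eq:early}
X^t(\cE)\le4\Xi+1+2\Xi\le7\Xi.
\end{equation}
The types against which $W_1$ has a positive payoff therefore have total $X^t$-mass at most $7\Xi+P^t_{<2}\le7\sigma_2$. Hence
\[
(AX^t)_{W_1}+\theta s'\le3\theta\cdot7\sigma_2-(\tfrac12-2\theta)\cdot100\,\theta\sigma_2\le-2\theta\Xi.
\]
So $x^t_{W_1}\le(4/N)e^{-\theta s-2\theta\Xi}$, and \eqref{eq:jensen} gives $\hat x^t_{W_1}\le(4/N)e^{-\theta s}$.

\emph{The gap.} Stages $0$ and $1$ are covered by (E3). In stage $j\ge2$, by Lemma \ref{lem:chain}(i), (E2) and \eqref{eq:regular}, the mass of $x^t$ outside $\{D_{j-1},D_j\}$ is at most $2\gamma$. Thus $(Ax^t)_{W_j}\ge2\theta-2\gamma(Q+2)\theta\ge\theta$.
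\end{proof}

We now turn the example of Section \ref{sec:example} into an opening. The levels of the crowd have Gaussian multiplicities, which makes the payoff of the guide decline almost linearly in time.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Set $\beta=\delta/2$, $\Xi=\xi$, and
\[
\theta=(1-\delta)\sqrt{L/\xi},\quad m=\lceil2\cdot10^6K/\delta\rceil,\quad M=m+4,\quad\zeta=\theta/m,\quad\kappa=(1-\delta)L/M^2.
\]
Choose $b$ so large that $\xi\ge bL$ implies
\[
\zeta\xi\ge8L,\qquad\theta\le\min\{10^{-5},\delta/8\},\qquad S\le\xi/4.
\]
Then \eqref{eq:standing} holds.

The early types are the crowd $\cC=\{C_0,\dots,C_M\}$ and the guide $G$. We abbreviate the subscript $C_i$ to $i$. The guide has one copy, $N_i=\lceil ne^{-\kappa i^2}\rceil$ for $1\le i\le M$, and $C_0$ takes all remaining strategies. For large $n$ we have $N_0\ge n/2$, so $N_i\asymp ne^{-\kappa i^2}$ for all $i$. Also $N_M\ge n^\delta$. Let $\Gamma=\{G\}$ and $\theta'=\theta+\zeta$. The costs are
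\[
u_i=(M+2-i)\zeta,\qquad u_D=\zeta,\qquad u_G=0,
\]
and the only nonzero entries of $H$ are $H(D,G)=-H(G,D)=2\zeta$. Thus $u_0=\theta+6\zeta$, $u_M=2\zeta$, and $\bar A(D,a)\ge\zeta$ for every early type $a$.

Let $t$ be regular. We drop the index $t$ and verify the conditions of Lemma \ref{lem:witness}. Comparing the crowd with $D$ in \eqref{eq:costs} gives
\begin{equation}\label{eq:crowd}
x(\cC)\le ne^{-\zeta s},\qquad\hat x(\cC)\le ne^{-\zeta(s+\xi)}\le n^{-7}e^{-\zeta s}.
\end{equation}
The same holds in all earlier iterations, so $X(\cC)\le2n^{-7}/\zeta\le1$ by \eqref{eq:sum}. With \eqref{eq:regular}, this shows $X_G+X_D\in[s-2,s]$. Substituting in \eqref{eq:costs}, we get
\begin{equation}\label{eq:guide}
\frac{w_G}{w_D}\asymp\frac{e^{-\zeta s}}N,\qquad\frac{\hat w_G}{\hat w_D}\asymp\frac1N\exp\big(-\zeta s+\zeta\xi(1-2x_G-2x_D)\big).
\end{equation}
In particular $x_G=O(1/N)=O(\xi^{-2})$.

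\emph{Condition (E2).} By \eqref{eq:crowd} and \eqref{eq:guide}, both $x(\cE)$ and $\hat x(\cE)$ are at most $2e^{\zeta\xi-\zeta s}$. For $s\ge4\xi$ this is at most $2e^{-\zeta\xi}e^{-\zeta s/2}\le n^{-1}e^{-s/\xi}$.

\emph{Condition (E3).} In stages $0$ and $1$, the payoff of $W_1$ against $p$ is at least $2\theta-\gamma(Q+2)\theta\ge\theta'$. Against the crowd it equals $\theta'$. The other types have mass $O(\xi^{-2})$. Hence $(Ax)_{W_1}\ge\theta+\zeta-O(\xi^{-2})\ge\theta$.

\emph{Condition (E1).} Let $s\le S$. The choice of $m$ gives $3\zeta S\le3\cdot10^5KL/m\le\delta L/4$. By \eqref{eq:costs},
\[
x_D\le w_D/w_M=O(n^{-\delta/2}e^{3\zeta s})=O(n^{-\delta/4})=O(\xi^{-2}).
\]
So $x(\cC)=1-O(\xi^{-2})$. Since $s\le\xi/4$, \eqref{eq:guide} now gives $\hat x_D=O(Ne^{-\zeta\xi/2})\le n^{-3}$. These bounds also hold in the earlier iterations $r<t$, which are quiet, so $\hat x^r_G\ge1-2n^{-3}-\omega_r$. It follows that $X_G\ge s/2$, as required, and that $X_G\ge s-1$. The latter implies
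\begin{equation}\label{eq:past}
(AX)_{W_1}-(AX)_G\le-(\tfrac12-\theta)s+2.
\end{equation}

It remains to compare the current payoffs of $W_1$ and $G$. Put $i^*=\zeta s/(2\kappa)$. By \eqref{eq:costs}, the mass $x_i$ is proportional to $e^{-\kappa(i-i^*)^2}$, up to absolute constant factors. A level $i\ge i^*+2$ therefore has $O(e^{-3\kappa})$ times the mass of level $\lceil i^*\rceil$. So the mean level within the crowd is at most $i^*+2+O(M^2e^{-3\kappa})$, which is at most $i^*+3$ for large $n$. Moreover,
\[
\zeta i^*=\Big(1+\frac4m\Big)^2(1-\delta)\frac{s}{2\xi}\le\Big(\frac12-\frac\delta4\Big)\frac s\xi.
\]
Since $A(G,C_i)=\theta+6\zeta-i\zeta$, we obtain
\[
(Ax)_G\ge\theta+3\zeta-\Big(\frac12-\frac\delta4\Big)\frac s\xi-O(\xi^{-2}),\qquad(Ax)_{W_1}\le\theta+\zeta+O(\xi^{-2}).
\]
Both $W_1$ and $G$ have one copy. Combining these bounds with \eqref{eq:past} yields
\[
\hat x_{W_1}\le\frac{\hat w_{W_1}}{\hat w_G}\le\exp\big(3-2\zeta\xi-(\delta/4-\theta)s\big)\le n^{-1}e^{-\theta s}.
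\]
This proves (E1), and Lemma \ref{lem:witness} completes the proof.
\end{proof}

Theorem \ref{thm:adaptive} uses a different opening, in which $W_1$ loses weight whether the intermediate step stays on the crowd or moves to the guide. Its proof is in Appendix \ref{app:adaptive}. We can now assemble the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), apply Theorem \ref{thm:upper} with $T=\lceil4L/(\eta\varepsilon)\rceil$. The average gap over $t<T$ is at most
\[
\varepsilon\Big(\frac12+\frac{2(1+c)}{4+\delta}+\frac c2+\frac c4\Big),
\]
which is at most $\varepsilon$ when $c$ is small in terms of $\delta$.

For (b), let $\Xi=c_1^2L/(4\varepsilon^2)$, and let $b$ be the constant of Theorem \ref{thm:sharp} for $\delta/10$. For small $c$ and large $n$ we have $\Xi\ge\max\{b,b_1\}L$, $4L/\varepsilon^2\le n^{\delta/200}$ and $c\le\delta/200$. If $\xi\le\Xi$, Theorem \ref{thm:adaptive} gives a gap of at least $2\varepsilon$. Otherwise Theorem \ref{thm:sharp} gives a gap of at least $2(1-\delta/10)\varepsilon/\sqrt{4-\delta}>\varepsilon$.
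\end{proof}

\begin{remark}
The constant $4$ is proved for a fixed intermediate rate. We do not know the best constant when $\xi_t$ may vary below a cap.
\end{remark}

\section{Consequences for the Choice of Parameters}\label{sec:cons}

\textbf{Accuracy at a given update rate.} Under $\eta\xi<1$, the accuracy that can be guaranteed quickly is of order $\sqrt{\eta\ln n}$, in the following sense.

\begin{corollary}\label{cor:eta}
Let $\eta$ be a sufficiently small fixed update rate, and let $\eta^{-40}\le n\le e^{1/(b_1\eta)}$. With $\xi=1/(2\eta)$, every $n\times n$ game has an iterate with gap $O(\sqrt{\eta\ln n})$ among the first $O(\eta^{-3/2}\sqrt{\ln n})$. Conversely, in some $n\times n$ game with a unique equilibrium, the first $2^{n^{1/40}}$ iterates have gap at least $c_1\sqrt{\eta\ln n}$ for all sequences $\xi_t\le1/\eta$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper}, and Theorem \ref{thm:adaptive} with $\Xi=1/\eta$.
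\end{proof}

Take $n=\lceil\eta^{-40}\rceil$ and $\rho\le2$. As $\eta\to0$, the ratio $\sqrt{\eta\ln n}/\eta^{1/\rho}$ tends to infinity, so none of the first $2^{1/\eta}$ iterates is an $O(\eta^{1/\rho})$-Nash equilibrium. The KL divergence from the equilibrium starts at $2\ln n$, so it cannot drop by $\Omega(\eta^{1+1/\rho})$ in each of these iterations. Hence Theorem 2 of \cite{FMPV22}, which leaves $\xi$ unrestricted, has no version for $\rho\le2$ that is uniform over games and respects $\eta\xi<1$. This does not contradict asymptotic convergence in a fixed game.

\medskip\noindent\textbf{Number of iterations.} Let $T(n,\varepsilon)$ be the least $T$ for which some fixed rates with $\eta\xi<1$ give, in every $n\times n$ game, an iterate $t\le T$ with gap at most $\varepsilon$.

\begin{corollary}\label{cor:time}
There is an absolute constant $c>0$ such that, for all large $n$ and $n^{-c}\le\varepsilon\le c$,
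\[
\frac{\ln^2n}{\varepsilon^3}\le T(n,\varepsilon)\le\frac{40\ln^2n}{\varepsilon^3}.
\]
\end{corollary}

\begin{proof}
We use Theorem \ref{thm:main} with $\delta=\frac12$. For the upper bound take $\xi=5L/\varepsilon^2$ and $\eta=1/(2\xi)$.

For the lower bound, suppose first that $\xi\le3L/\varepsilon^2$. Then part (b) gives a game that needs more than $2^{n^c}\ge L^2/\varepsilon^3$ iterations. Otherwise $\eta<\varepsilon^2/(3L)$. Consider the symmetric game with $A_{1j}=-A_{j1}=2\varepsilon$ for $j\ne1$ and all other entries zero. Against any opponent, strategy $1$ earns exactly $2\varepsilon$ more than each other strategy. So $x^t_1/(1-x^t_1)=e^{2\varepsilon\eta t}/(n-1)$. The gap equals $4\varepsilon(1-x^t_1)$, and it is at least $2\varepsilon$ for all $t\le\ln(n-1)/(2\varepsilon\eta)$. The last quantity exceeds $L^2/\varepsilon^3$.
\end{proof}

Without the condition $\eta\xi<1$, Theorem \ref{thm:main}(a) gives $O(\ln n/\varepsilon^2)$ iterations. The condition thus costs a factor $\Omega(\ln n/\varepsilon)$ in this range.

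\medskip\noindent\textbf{The stopping rule.} The experiments of \cite{FMPV22} stop when the KL divergence between the iterate and the intermediate point is tiny. In our games this happens long before the gap falls. Let $t\le2^k$ be in stage $j$, with $s_t\ge\sigma_2$. By \eqref{eq:regular} and \eqref{eq:early} we have $\tau_t\ge s_t/2$, so $\lambda_j=O(\ln s_t/s_t)$. The two KL divergences between $x^t$ and $\hat x^t$ sum to $\xi_t(\hat x^t)^TAx^t$. By Lemma \ref{lem:chain}(i), (E2) and quietness,
\[
D_{KL}(x^t\|\hat x^t)\le\Xi\big(40\lambda_j+x^t(\cE\cup\cW)+\hat x^t(\cE\cup\cW)\big)=O\Big(\frac{\Xi\ln s_t}{s_t}\Big).
\]
Within the horizon $2^k$, any fixed tolerance is therefore met once $s_t$ is a large multiple of $\Xi\ln\Xi$, while the gap is still at least $2\theta$.

\begin{thebibliography}{99}

\bibitem{APPS26} I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

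\bibitem{BP18} J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. In \emph{EC}, 2018.

\bibitem{Cai24} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. In \emph{NeurIPS}, 2024.

\bibitem{Cai25} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games. arXiv:2503.02825, 2025.

\bibitem{DP19} C. Daskalakis and I. Panageas. Last-iterate convergence: zero-sum games and constrained min-max optimization. In \emph{ITCS}, 2019.

\bibitem{FMPV22} M. Fasoulakis, E. Markakis, Y. Pantazis, and C. Varsos. Forward looking best-response multiplicative weights update methods for bilinear zero-sum games. In \emph{AISTATS}, 2022. arXiv:2106.03579.

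\bibitem{FMRS26} M. Fasoulakis, E. Markakis, G. Roussakis, and C. Santorinaios. Improved last-iterate convergence properties for the FLBR-MWU dynamics. arXiv:2608.01170, 2026.

\bibitem{LBPVW26} J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis, and A. Wibisono. When and why is optimistic multiplicative weights slow? The geometry of energy dissipation. In \emph{NeurIPS}, 2026. arXiv:2605.13242.

\bibitem{M19} P. Mertikopoulos, B. Lecouat, H. Zenati, C.-S. Foo, V. Chandrasekhar, and G. Piliouras. Optimistic mirror descent in saddle-point problems: going the extra (gradient) mile. In \emph{ICLR}, 2019.

\bibitem{Nem04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 15(1):229--251, 2004.

\bibitem{WLZL21} C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. In \emph{ICLR}, 2021.

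\bibitem{Zou26} Z. Zou. Dimension-dependent best-iterate convergence of optimistic multiplicative weights. arXiv:2612.26146, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

We take $J$ to be a large absolute constant, and then $K$ large in terms of $J$. The sequence $\lambda_i$ is decreasing and satisfies $\lambda_{i-1}\le20\lambda_i$. Also $\Xi\lambda_0=(\ln J)/K\le1/10$.

Let $B_{ih}=A(D_i,D_h)$, so that $|B_{ih}|\le\lambda_h$ and
\[
(BP^t)_i=\lambda_iP^t_{<i}-\sum_{h>i}\lambda_hP^t_h.
\]
Let $\mu_i$ be the number of copies of $D_i$ divided by $N$. For large $n$ we have $N\ge(J+k)^4$. Hence $\mu_0=1$, $\mu_i\le2(J+i)^{-4}$ for $1\le i\le k$, and $\mu_i\ge(J+i)^{-4}$ for $1\le i<k$. Define
\[
f^t_i=\sum\nolimits_hA(D_i,W_h)X^t_{W_h},\qquad v^t_i=\mu_i\exp\big((BP^t)_i+f^t_i\big),\qquad V_t=\sum\nolimits_iv^t_i.
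\]
All chain types have the same payoffs against $\cE$. Therefore
\begin{equation}\label{eq:block}
p^t=v^t/V_t,\qquad w^t_D=NV_t\exp\big((\bar A\bar X^t)_D\big).
\end{equation}
For regular $t$, \eqref{eq:regular} gives $|f^t_i|\le1/\Xi$.

Let $\hat p^t$ be $\hat x^t$ conditioned on the chain, and let $\alpha_t=\eta_t\hat x^t_D$, so that $P^{t+1}=P^t+\alpha_t\hat p^t$. The values $\alpha_t$ over the iterations of stage $h$ sum to at most $2\sigma_{h+1}$. Put $d_t=\sum_i\lambda_ip^t_i\le\lambda_0$, and note that $\|Bp^t\|_\infty\le d_t$.

For regular $t$, the distribution $\hat p^t$ is an exponential reweighting of $p^t$ whose exponents have absolute value at most
\[
\psi_t:=\Xi\big(d_t+x^t(\cW)\big)\le1/5.
\]
Consequently
\begin{equation}\label{eq:tilt}
\hat p^t_i\le2p^t_i,\qquad\|\hat p^t-p^t\|_1\le3\psi_t.
\end{equation}

We prove by induction that every regular $t$, in stage $j$ say, satisfies
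\begin{equation}\label{eq:IH}
\tfrac12\le V_t\le2,\qquad p^t_i\le J^{-(j-1-i)}\quad\text{for all }i\le j-2.
\end{equation}
The second inequality implies $d_t\le40\lambda_j$. This is immediate for $j=0$, and for $j\ge1$ it follows from $d_t\le\lambda_{j-1}\sum_{q\ge0}(20/J)^q\le2\lambda_{j-1}$. Assume \eqref{eq:IH} for all iterations before $t$, and let $j$ be the stage of $t$.

\medskip\noindent\emph{Step 1: later types are light.} Let $r<t$ and $i\ge1$ satisfy $\tau_r<\sigma_i$. Then $(BP^r)_i\le\lambda_i\tau_r\le\ell_i$, and since $V_r\ge\frac12$,
\begin{equation}\label{eq:future}
p^r_i\le5(J+i)^{-3}.
\end{equation}
By \eqref{eq:tilt}, every $r\le t$ with $\tau_r<\sigma_i$ thus has $P^r_i\le10(J+i)^{-3}\tau_r$. For large $J$, it follows that every $r\le t$ whose stage is at most $h$ satisfies
\begin{equation}\label{eq:tail}
P^r_{>h}\le\frac{\tau_r}{10},\qquad\sum_{i>h}\lambda_iP^r_i\le\sum_{i\ge1}\frac{10\,\ell_i}{(J+i)^3}\le1.
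\end{equation}

\medskip\noindent\emph{Step 2: each completed stage is spent largely on its own type.} Let $1\le h\le j$, and let $r$ be the last iteration before $t$ whose stage is at most $h$. We have $v^r_h\le V_r\le2$, and $\mu_h\ge e^{-4\ell_h}$ because $h<k$. With \eqref{eq:tail}, this gives $\lambda_hP^r_{<h}\le4\ell_h+3\le5\ell_h$, that is, $P^r_{<h}\le5\sigma_h$. If $h<j$, then $\tau_r\ge20\sigma_h-1$, and so
\begin{equation}\label{eq:own}
P^t_h\ge P^r_h\ge0.9(20\sigma_h-1)-5\sigma_h\ge10\sigma_h.
\end{equation}

\medskip\noindent\emph{Step 3: earlier types collect little more.} Keep $h$ and $r$ as in Step 2. Iteration $r$ adds at most $1$ to $P_{<h}$. Each iteration strictly between $r$ and $t$ lies in some stage $g>h$. There, by \eqref{eq:tilt} and \eqref{eq:IH}, the indices below $h$ have $\hat p$-mass at most $4J^{-(g-h)}$. For large $J$ we get
\begin{equation}\label{eq:below}
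P^t_{<h}\le5\sigma_h+1+\sum_{g>h}8\sigma_{g+1}J^{-(g-h)}\le6\sigma_h.
\end{equation}
For $h>j$ the bound $P^t_{<h}\le6\sigma_h$ holds trivially, since $\tau_t<\sigma_h$.

\medskip\noindent\emph{Step 4: the total weight hardly changes.} For $r<t$,
\[
V_{r+1}/V_r=\sum\nolimits_ip^r_i\exp\big(\alpha_r(B\hat p^r)_i+f^{r+1}_i-f^r_i\big).
\]
Here $|f^{r+1}_i-f^r_i|\le\eta_r\omega_r$ and $\|B\hat p^r\|_\infty\le2d_r$. Antisymmetry and \eqref{eq:tilt} give
\[
|(p^r)^TB\hat p^r|=|(\hat p^r-p^r)^TBp^r|\le3\psi_rd_r\le3\Xi d_r^2+\omega_r.
\]
By Jensen's inequality and Hoeffding's lemma,
\[
|\ln(V_{r+1}/V_r)|\le\alpha_r|(p^r)^TB\hat p^r|+2\alpha_r^2d_r^2+\eta_r\omega_r\le5\Xi\alpha_rd_r^2+2\eta_r\omega_r.
\]
We sum stage by stage, using $d_r\le40\lambda_h$ in stage $h$:
\[
|\ln(V_t/V_0)|\le\sum_{h\ge0}10\,\Xi\,\sigma_{h+1}(40\lambda_h)^2+\frac2\Xi=\frac{320000}{K}\sum_{h\ge0}\frac{\ell_h^2}{20^h}+\frac2\Xi.
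\]
This is at most $\frac12$ for large $K$. As $1\le V_0\le1.1$, we conclude that $\frac12\le V_t\le2$.

\medskip\noindent\emph{Step 5: earlier types are light.} Let $i\le j-2$. By \eqref{eq:own} and \eqref{eq:below},
\[
(BP^t)_i\le6\ell_i-10\sum_{h=i+1}^{j-1}\ell_h\le-4(j-1-i)\ln J.
\]
Hence $p^t_i\le3J^{-4(j-1-i)}\le J^{-(j-1-i)}$. This completes the induction.

\medskip
Now \eqref{eq:future} also holds for $r=t$. Together with \eqref{eq:IH} it gives part (i), for large $J$. Part (ii) is contained in \eqref{eq:tail} and Step 3.

For part (iii), equations \eqref{eq:block} and \eqref{eq:IH} give the estimate for $w^t_D$. They also give $w^t_D\ge N/2$, because $(\bar A\bar X^t)_D\ge0$. The ratio $\hat w^t_D/w^t_D$ equals $\exp(\xi_t(\bar A\bar x^t)_D)$ up to a factor between $e^{-\psi_t}$ and $e^{\psi_t}$. For $a\in\cE$, the stated exponents omit only the contribution of the witnesses, which is $O(1/\Xi)$ by \eqref{eq:regular}. \qed

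\subsection{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

Set $\beta=\frac14$, $\theta=c_0\sqrt{L/\Xi}$ and $\Lambda=64\theta$. The absolute constant $c_0$ is chosen so small that
\[
\Lambda S=6.4\cdot10^6Kc_0^2L\le L/24.
\]
With $b_1=4/c_0^2$, the conditions \eqref{eq:standing} hold. We prove the theorem with $c_1=2c_0$.

The early types are $C_0,C_1,C_2$, and we again abbreviate the subscript $C_i$ to $i$. Let $N_1=\lceil n^{3/4}\rceil$ and $N_2=\lceil n^{1/2}\rceil$, and let $C_0$ take the remaining $N_0\ge n/2$ strategies. Put $\Gamma=\{C_0,C_1\}$ and $\theta'=2\theta$. The costs are
\[
u_0=2\Lambda,\qquad u_1=\Lambda,\qquad u_2=2\theta,\qquad u_D=0,
\]
and the only nonzero entries of $H$ are $H(C_1,C_0)=-H(C_0,C_1)=2\Lambda$. This game does not depend on the rates.

Let $t$ be regular, and drop the index $t$. By \eqref{eq:costs},
\begin{equation}\label{eq:ratios}
\frac{w_0}{w_D}\asymp n^{3/4}e^{-2\Lambda s-2\Lambda X_1},\qquad\frac{w_1}{w_D}\asymp n^{1/2}e^{-\Lambda s+2\Lambda X_0},\qquad\frac{w_2}{w_D}\asymp n^{1/4}e^{-2\theta s}.
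\end{equation}
The same formulas hold for $\hat w$, with $s+\xi_t$ and $X+\xi_tx$ in place of $s$ and $X$.

In particular, $x_0$ and $\hat x_0$ are at most $ne^{-2\Lambda s}$ in every regular iteration. By \eqref{eq:sum},
\[
X_0\le\frac{L}{2\Lambda}+1+\frac1\Lambda\le\frac L\Lambda.
\]
If $s\ge4L/\Lambda$, then $x_0\le\frac12$, so $x_1$ and $\hat x_1$ are $O(n^{5/2}e^{-\Lambda s})$. Hence
\begin{equation}\label{eq:gamma}
\max\{x(\Gamma),\hat x(\Gamma)\}\le n^3e^{-\Lambda s}\le1/n\qquad\text{whenever }s\ge4L/\Lambda.
\end{equation}

\emph{Condition (E1).} Let $s\le S$. By \eqref{eq:ratios}, each of the ratios $w_1/w_0$, $w_2/w_1$ and $w_D/w_1$ is $O(n^{-1/4}e^{3\Lambda s})=O(n^{-1/8})$. With \eqref{eq:regular}, this gives $x_0\ge\frac12$. Then $\xi_t(2\Lambda x_0-\Lambda)\ge0$, so $\hat w_2/\hat w_1$ and $\hat w_D/\hat w_1$ are $O(n^{-1/8})$ as well. The same holds in all earlier iterations, which are quiet and therefore have $\hat x^r(\Gamma)\ge\frac12$. Thus $X(\Gamma)\ge s/2$.

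It follows that $(AX)_{W_1}\le-\theta s$. Also $(Ax)_{W_1}\le0$, because $x_0\ge\frac12$. By \eqref{eq:jensen} and \eqref{eq:deep}, $\hat x_{W_1}\le x_{W_1}\le(4/N)e^{-\theta s}$.

\emph{Condition (E2).} If $s\ge4\Xi$, then $\theta s\ge8L$. By \eqref{eq:ratios} and \eqref{eq:gamma}, both $x(\cE)$ and $\hat x(\cE)$ are at most $2n^3e^{-2\theta s}\le n^{-1}e^{-s/\Xi}$.

\emph{Condition (E3).} If $s\le4L/\Lambda$, then $2\theta s\le L/8$ and $x_D\le w_D/w_2=O(n^{-1/8})$. The strategy $D_k$ has no negative payoffs, so $(Ax)_{D_k}\ge2\theta\,x(\cE)\ge\theta$. If $s>4L/\Lambda$ and the stage is $0$ or $1$, then Lemma \ref{lem:chain}(i), \eqref{eq:regular} and \eqref{eq:gamma} give
\[
(Ax)_{W_1}\ge2\theta(1-2\gamma)-Q\theta\gamma-1/n\ge\theta.
\]

Lemma \ref{lem:witness} now gives $\Gap(x^t,y^t)\ge2\theta$ for all $t\le2^k$. \qed

\end{document}
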